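# Removing the Conservatism of Reach-Avoid Control Architectures for Discrete-Time Linear Systems Costs a Tower of Exponentials in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noise and obstacles concern only a few coordinates of a large linear system, one can plan on these coordinates by Dynamic Programming and leave the rest to a Model Predictive Controller. Such architectures scale well but are conservative. We determine the worst-case cost of removing this conservatism for discrete-time linear systems with polytopic hard constraints on the inputs and the noise-free states. The benchmark is the best causal controller under constraints tightened by $\epsilon$, and the plant is measured by a robust invariance gain $\kappa$. For planar tasks, the cost is a tower of exponentials of height $\Theta(\kappa/\epsilon)$. A command library of this size matches the benchmark for every state dimension, input dimension, horizon and independent noise. Conversely, some plants need a library of this size, and certifying the benchmark is NP-hard once $\kappa/\epsilon$ is a sufficiently large multiple of the iterated logarithm of the state dimension. These lower bounds use finitely supported noise of wide range. For noise of bounded range, a doubly exponential cost suffices. For six-dimensional tasks with Gaussian or uniform noise, a doubly exponential cost is necessary under the Exponential Time Hypothesis.

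## I. Introduction

Dynamic Programming (DP) yields the largest probability with which a stochastic system can reach a target while avoiding obstacles [2]. Its implementation uses a grid whose size is exponential in the state dimension [3]. Layered control architectures promise a way around this. A planner treats the non-convex part of the task on a small model, and a tracker, such as a Model Predictive Controller (MPC), treats the full model [4], [5].

Certified methods fall roughly into two groups. The first gives up completeness. Model reduction [6] and convex under-approximation [7] provide valid lower bounds, which may stay below the optimum.

The second group is complete up to a small perturbation, but relies on large grids. Liu [8] constructs such abstractions on the full state space and leaves their complexity for future work. Zamani, Tkachev and Abate [9] avoid the state grid for incrementally stable systems, but grid the input set.

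Schmid, Choi, So and Fan [1] consider systems in which the noise and the task involve only $n_s$ of the $n$ states. Their MPC returns the other states to zero after every planning step, so that DP runs in dimension $n_s$. They certify the resulting probability and point out that the terminal constraint may degrade performance. This leaves open whether the reduction from $n$ to $n_s$ is possible without such a loss. We show that it is, up to an arbitrarily small tightening, but that its worst-case cost grows faster than any fixed number of exponentials.

**Problem Formulation.** We use the discrete-time form of the model in [1],
$$
x_{k+1}=\underbrace{\begin{bmatrix}A_1&A_2\\0&A_4\end{bmatrix}}_{A}\underbrace{\begin{bmatrix}x^s_k\\x^d_k\end{bmatrix}}_{x_k}+Bu_k+\underbrace{\begin{bmatrix}I\\0\end{bmatrix}}_{E}w_k, \tag{1}
$$
with $x^s_k\in\mathbb R^{n_s}$, $x^d_k\in\mathbb R^{n-n_s}$, $u_k\in\mathbb R^m$ and independent noise vectors $w_k$. A *plant* consists of $A$, $B$ and compact polytopes $\mathcal G\subset\mathbb R^{n-n_s}$, $\mathcal U\subset\mathbb R^m$ that contain the origin. A *task* consists of compact sets $\mathcal T\subseteq\mathcal S\subset\mathbb R^{n_s}$, a horizon $N$, an initial state $x_0$ and the noise laws.

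A controller $\pi$ chooses $u_k$ as a Borel function of $x_0,\dots,x_k$. It is *$\epsilon$-admissible* if, almost surely, $x^d_k\in(1-\epsilon)\mathcal G$ for $k\le N$ and $u_k\in(1-\epsilon)\mathcal U$ for $k<N$. With $\mathcal H=[-1,1]^{n_s}$, let
$$
P_\epsilon(\pi)=\mathbb P\big(\exists k\le N:\ x^s_0,\dots,x^s_{k-1}\in\mathcal S\ominus\epsilon\mathcal H,\ x^s_k\in\mathcal T\ominus\epsilon\mathcal H\big).
$$
Let $P^\star_\epsilon$ be its supremum over all $\epsilon$-admissible controllers. Thus $P_0^\star$ is the true optimum. In the spirit of [8], we measure conservatism by $\epsilon$.

> **Problem 1.** Given a plant, a task and $\epsilon\in(0,1)$ for which an $\epsilon$-admissible controller exists, find a $0$-admissible controller $\pi$ and a *certificate* $\tilde V$ such that
> $$P^\star_\epsilon\le\tilde V\le P_0(\pi).$$

**Running Example.** For the quadcopter of [1], $x^s$ is the horizontal position and $x^d$ collects the other ten states. The architecture of [1] makes the vehicle hover every 2.5 seconds. Problem 1 asks it to compete with all controllers that keep a margin $\epsilon$, including those that never stop.

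**Contributions.** Let $\kappa$ be the gain of the plant, defined in Assumption 1.

- We construct plants with $n_s=2$ for which every architecture solving Problem 1 needs a command library whose size is a tower of height $\Omega(\kappa/\epsilon)$. Unless $\mathrm P=\mathrm{NP}$, the computation time must depend on $\kappa/\epsilon$ in the same way. These plants have many inputs, and the noise has a finite support of wide range.
- We give an architecture that solves Problem 1 at the cost of a tower of height $O(\kappa/\epsilon)$ for fixed $n_s$, which shows that both bounds are tight. Its library depends on neither the task nor the noise, and its size bound depends on neither $n$ nor $m$.
- We reduce the cost to a double exponential for noise of bounded range. For $n_s=6$ and Gaussian or uniform noise, we prove a doubly exponential lower bound under the Exponential Time Hypothesis (ETH).

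Section II collects definitions. Section III presents the architecture, Section IV the lower bounds, and Section V concludes.

**Mathematical Notation.** The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, $\mathbf e_j$ is a unit vector and $\mathbf 1$ is the vector of ones. We set $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ and $\log^*y=\min\{j:\mathrm{tow}(j)\ge y\}$.

## II. Background

**Tube Control.** Let $\mathcal X=\mathcal H\times\mathcal G$ and $\mathcal D=\mathcal X\oplus(-\mathcal X)$. We use the invariance condition of tube MPC [10], with disturbances measured in the units of the constraints.

**Assumption 1 (Gain $\kappa\ge1$).**

1. $E^\top(Ax+Bu)\in\kappa\mathcal H$ for all $x\in\mathcal X$ and $u\in\mathcal U$.
2. There are a Borel set $\Omega$ with $0\in\Omega\subseteq\mathcal X$ and a Borel map $\varphi:\Omega\to\mathcal U$ such that $Ax+B\varphi(x)+\delta\in\Omega$ for all $x\in\Omega$ and $\delta\in\kappa^{-1}\mathcal D$.

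Every stabilizable plant with the origin in the interiors of $\mathcal G$ and $\mathcal U$ has a finite gain. Indeed, take a stabilizing $\varphi(x)=Kx$, let $\Omega$ be the closure of $\kappa^{-1}\bigoplus_{j\ge0}(A+BK)^j\mathcal D$, and choose $\kappa$ large.

**Control Architectures.** An *architecture* for a plant consists of a finite library $\mathcal A$ and a tracker. At time $k$, a planner selects a command from $\mathcal A$ as a function of the task and the state history. The tracker computes $u_k$ as a function of the states and commands seen so far, and has no other access to $\mathcal S$ and $\mathcal T$. The architecture is *$\epsilon$-complete* if, for every task as in Problem 1, some planner yields a $0$-admissible controller with $P_0(\pi)\ge P_\epsilon^\star$.

**Computational Complexity.** An instance lists, in rational numbers, the matrices, the half-spaces of $\mathcal G$ and $\mathcal U$, $x_0$, $\kappa$, $\epsilon$, the atoms and weights of the noise laws, and axis-parallel boxes whose unions are $\mathcal S$ and $\mathcal T$. Its *size* is its bit length plus $N$ plus the side lengths of the boxes.

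For a 3-CNF formula $\Phi$, let $\mathrm{val}(\Phi)$ be the largest fraction of clauses satisfied by one assignment. Håstad [11] proved that distinguishing $\mathrm{val}(\Phi)=1$ from $\mathrm{val}(\Phi)\le c$ is NP-hard for every fixed $c\in(7/8,1)$. We use $c=9/10$. ETH [12] implies that satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

## III. Architectures without Terminal Constraints

As in [1], a DP planner on a grid in $\mathbb R^{n_s}$ sends commands to a tracker that plans over shrinking horizons. We make two changes. A command announces a tree of moves that the planner may request later. The terminal constraint is replaced by an average of staggered plans.

The ingredients have precedents. Planning over trees is standard in robust MPC [13], and averaging staggered plans is the idea of Averaging Fixed Horizon Control [14]. Chaining locally feasible behaviors underlies $\ell$-complete approximations [15]; see [16] for their relation to bisimulation quotients.

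### A. Model Predictive Tree Tracking Controller

Let Assumption 1 hold, and put $\theta=\epsilon/4$ and $L=\lceil\kappa/\theta\rceil$. Let $\lfloor\cdot\rceil$ round each coordinate to the grid $\mathcal C=\frac2L\mathbb Z^{n_s}$, with ties rounded up. The set of *moves* is $\Sigma=\mathcal C\cap(\kappa+\frac1L)\mathcal H$. The planner's position follows
$$
c_0=\lfloor x^s_0\rceil,\qquad c_{k+1}=\lfloor A_1c_k+w_k\rceil+a_k,\qquad a_k\in\Sigma, \tag{2}
$$
where $w_k$ is recovered from the measured states. Let $\eta_k=\lfloor A_1c_k+w_k\rceil-A_1c_k-w_k$, which lies in $\frac1L\mathcal H$. Since $AE=EA_1$, the error $e_k=x_k-Ec_k$ satisfies
$$
e_{k+1}=Ae_k+Bu_k-Ea_k-E\eta_k. \tag{3}
$$

The sets of *trees* of depth at most $\ell$ are defined by $\mathcal R_0=\{\emptyset\}$ and $\mathcal R_{\ell+1}=2^{\Sigma\times\mathcal R_\ell}$. An element $(a,p)$ of a tree permits the move $a$, followed by the moves permitted by $p$. Truncation is defined by $q|_0=\emptyset$ and $q|_{\ell+1}=\{(a,p|_\ell):(a,p)\in q\}$. A *node* of $q$ is a sequence $\sigma=((a_1,p_1),\dots,(a_j,p_j))$ with $(a_i,p_i)\in p_{i-1}$ and $p_0=q$. The empty sequence is the root.

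Let $\mathcal Z=\frac1L\mathcal H\times(1-\theta)\mathcal G$ and $\mathcal V=(1-\theta)\mathcal U$. For a tree $q$, consider the linear feasibility problem
$$
\begin{aligned}
\text{find}\quad&z_\sigma\in\mathcal Z,\ v_\sigma\in\mathcal V&&\text{for all nodes }\sigma\text{ of }q,\\
\text{s.t.}\quad&z_{\sigma'}=Az_\sigma+Bv_{\sigma'}-Ea&&\text{whenever }\sigma'\text{ extends }\sigma\text{ by }(a,p).
\end{aligned}\tag{MPC}
$$
The set $\mathcal Z(q)$ of feasible root states satisfies
$$
\mathcal Z(q)=\{z\in\mathcal Z:\ \forall(a,p)\in q\ \ \exists v\in\mathcal V:\ Az+Bv-Ea\in\mathcal Z(p)\}. \tag{4}
$$
With $\mathcal Q=\{q\in\mathcal R_L:\mathcal Z(q)\ne\emptyset\}$, the library is
$$
\mathcal A=\{(q,a,q')\in\mathcal Q\times\Sigma\times\mathcal Q:\ (a,q'|_{L-1})\in q\}. \tag{5}
$$
A command sequence is *consistent* if it has the form $(q_k,a_k,q_{k+1})_{k<N}$ and $e_0\in\mathcal Z(q_0)$.

At every time $i\ge0$, the tracker starts *plan $i$*, which is a fixed solution of (MPC) for $q_i$. The root state of plan $0$ is $e_0$. The later root states are unrelated to the measured state. By (5), for $i\le k\le i+L$ the sequence
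$$
\sigma_{i,k}=\big((a_j,\ q_{j+1}|_{L+i-j-1})\big)_{j=i}^{k-1}
$$
is a node of $q_i$. Let $z^i_k$ be the state of plan $i$ at $\sigma_{i,k}$ and, for $k<i+L$, let $v^i_k$ be its input at $\sigma_{i,k+1}$. Plans with $i<0$ are copies of plan $0$. The tracker applies
$$
u_k=\bar v_k+\theta\varphi\Big(\frac{e_k-\bar z_k}{\theta}\Big),\qquad(\bar z_k,\bar v_k)=\frac1L\sum_{i=k-L+1}^{k}(z^i_k,v^i_k). \tag{6}
$$

**Proposition III.1 (Proof in Appendix A).** *Under Assumption 1, for every noise realization and every consistent command sequence, (6) is well defined and gives $u_k\in\mathcal U$, $x_k^d\in\mathcal G$ and $x^s_k-c_k\in\frac\epsilon2\mathcal H$ throughout the horizon.*

Each step exchanges only one of the $L$ plans. The average therefore jumps by $O(1/L)$, and the tube feedback absorbs this jump. In the running example, the quadcopter is never required to stop.

### B. Dynamic Programming based Command Generator

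The library can imitate every benchmark controller.

**Proposition III.2 (Proof in Appendix B).** *Let Assumption 1 hold and let $x^*_k$ be the trajectory of an $\epsilon$-admissible controller. There is an almost surely consistent command sequence, whose $k$-th command is a Borel function of $w_0,\dots,w_{k-1}$, such that $x^{*s}_k-c_k\in\frac\epsilon2\mathcal H$ for all $k\le N$ almost surely.*

Let $\tilde{\mathcal S}=\mathcal C\cap(\mathcal S\ominus\frac\epsilon2\mathcal H)$ and $\tilde{\mathcal T}=\mathcal C\cap(\mathcal T\ominus\frac\epsilon2\mathcal H)$. To exclude dead ends, set $\mathcal Q_N=\mathcal Q$ and
$$
\mathcal A_k(q)=\{(a,q'):(q,a,q')\in\mathcal A,\ q'\in\mathcal Q_{k+1}\},\qquad\mathcal Q_k=\{q:\mathcal A_k(q)\ne\emptyset\}.
$$
For $q\in\mathcal Q_k$, let $\tilde V_k(c,q)=1$ if $c\in\tilde{\mathcal T}$ and $\tilde V_k(c,q)=0$ if $c\notin\tilde{\mathcal S}$. For the remaining $c$, let $\tilde V_N(c,q)=0$ and
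$$
\tilde V_k(c,q)=\max_{(a,q')\in\mathcal A_k(q)}\mathbb E\big[\tilde V_{k+1}(\lfloor A_1c+w_k\rceil+a,\ q')\big]. \tag{7}
$$
Put $\tilde V=\max\{\tilde V_0(c_0,q):q\in\mathcal Q_0,\ e_0\in\mathcal Z(q)\}$. The planner follows the maximizers until $c_k$ leaves $\tilde{\mathcal S}\setminus\tilde{\mathcal T}$, and then picks any element of $\mathcal A_k(q_k)$.

**Theorem III.3 (Proof in Appendix C).** *Under Assumption 1, the controller (6)–(7) and the number $\tilde V$ solve Problem 1. In particular, the architecture is $\epsilon$-complete. Its library has at most*
$$
\Lambda=\mathrm{tow}\big(L+\log^*(2L^{2n_s})+1\big),\qquad L=\lceil4\kappa/\epsilon\rceil,
$$
*commands. For fixed $n_s$ and instances as in Section II, the library, the planner and $\tilde V$ are computable in time $(\Lambda\cdot\mathrm{size})^{O(1)}$.*

Small noise gives the planner few reasons to change its plan, so narrow trees suffice.

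**Proposition III.4 (Proof in Appendix C).** *Suppose in addition that $w_k\in\bar w\mathcal H$ almost surely for all $k$, and let $J=\lfloor\bar wL+2\rfloor^{n_s}$. For such tasks, Theorem III.3 holds with a smaller library and $\Lambda=(2L^{2n_s})^{5J^L}$.*

## IV. Hard Plants and Lower Bounds

The tower in Theorem III.3 may look like an artifact of counting trees. We show that no architecture avoids it. The idea is to name one of $\nu$ objects by a nested set of depth $\log^*\nu$. Frick and Grohe [17] used nested encodings of this kind to prove non-elementary lower bounds in logic. Here the names must also withstand convex combinations of inputs and the margin $\epsilon$. We handle the former with the polynomial designs of Nisan and Wigderson [18], and the latter with a shared constraint budget.

### A. A Family of Hard Plants

Let $t_0=10$ and $t_{\ell+1}=t_\ell2^{t_\ell-1}$. Let $\mathbb F_\ell$ be the field with $4^{t_\ell}$ elements and put $I_\ell=\mathbb F_\ell^2$. There are exactly $|I_{\ell+1}|$ polynomials over $\mathbb F_\ell$ of degree less than $2^{t_\ell}$. Index them by $i\in I_{\ell+1}$ and let $K_i\subset I_\ell$ be their graphs. For distinct $i,i'\in I_{\ell+1}$,
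$$
|K_i\cap K_{i'}|\le2^{-t_\ell}|K_i|,\qquad\sum_{\ell\ge0}2^{-t_\ell}<\frac1{1000},\qquad|I_\ell|\ge\mathrm{tow}(\ell). \tag{8}
$$
Given $\nu$ Boolean variables, let $h\ge1$ be minimal with $|I_h|\ge2\nu$, so that $h\le\log^*(2\nu)$. Keep only $2\nu$ elements of $I_h$ and identify them with the literals.

Fix distinct rational points $\gamma_j$, $j\in I_0$, on the unit circle, different from $\pm\mathbf e_1$ and $\pm\mathbf e_2$. Choose a rational $\mu\in(0,1]$ such that each $\gamma_j$ has inner product at most $1-\mu$ with these four points and with every other $\gamma_{j'}$. Then $\epsilon_0=\mu/40$ is an absolute constant.

The inputs are $\alpha\in\mathbb R^{I_h}$, $f^\ell\in\mathbb R^{I_\ell}$ for $0\le\ell\le h$, and $b\in\mathbb R^2$. The set $\mathcal U$ is given by
$$
\alpha\ge0,\quad\alpha_i+\alpha_{\neg i}\le1,\quad f^\ell\ge0,\quad\mathbf 1^\top f^\ell\le1,\quad\|b\|_1+\mathbf 1^\top f^0\le1.
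$$
The velocity is $y=b+\sum_jf^0_j\gamma_j$, so $\|y\|_2\le1$. The states are $x^s\in\mathbb R^2$ and $x^d=(g^0,\dots,g^h,d^0,\dots,d^h,\beta)$, with $g^\ell,d^\ell\in\mathbb R^{I_\ell}$ and $\beta\in\mathbb R$. They evolve by
$$
\begin{aligned}
&(x^s)^+=x^s+y+w,\qquad\beta^+=\mathbf e_1^\top y,\qquad(d^\ell)^+=f^\ell-g^\ell,\\
&(g^h)^+=\alpha,\qquad(g^\ell_j)^+=\sum_{i\in I_{\ell+1}:\,j\in K_i}f^{\ell+1}_i\quad(\ell<h).
\end{aligned}\tag{9}
$$
With $\lambda=\kappa/4-1$, the set $\mathcal G$ is given by
$$
\|x^d\|_\infty\le1,\qquad\lambda d^\ell_j+\beta\le1\quad\text{for all }\ell,j. \tag{10}
$$

One may read $g^\ell$ as a set of permits, $f^\ell$ as their use, and $d^\ell$ as an overdraft. Using permit $i$ grants the permits in $K_i$ for the next step. At a speed near $1-\epsilon$, (10) limits the overdraft to $O(\epsilon/\kappa)$ per step. The first input $\alpha$ therefore binds the controller for $\Omega(\kappa/\epsilon)$ steps.

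Let $\Phi$ be a 3-CNF formula in the $\nu$ variables, with repeated literals allowed. Let $\mathrm{sat}(\alpha)$ be the fraction of its clauses that contain a literal $i$ with $\alpha_i>1/2$. No two such literals are complementary, so $\mathrm{sat}(\alpha)\le\mathrm{val}(\Phi)$.

**Lemma IV.1 (Proof in Appendix D).** *Let $\kappa\ge68$, $\epsilon\le\epsilon_0$ and $h\le\kappa/(120\epsilon)$. The plant (9)–(10) satisfies Assumption 1. For each $\Phi$ there are two tasks with $x_0=0$, $N=h+2$ and finitely supported noise, which is independent in task (a) and i.i.d. in task (b), with the following properties.*

1. *For rational $\kappa$ and $\epsilon$, both instances have polynomial size and are computable in polynomial time.*
2. *If $\Phi$ is satisfiable, then $P^\star_\epsilon=1$ in both tasks.*
3. *A $0$-admissible controller whose first input contains $\alpha$ fails with probability at least $\frac{39}{40}-\mathrm{sat}(\alpha)$ in task (a), and at least $N^{-N}$ times this number in task (b).*

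### B. Size of the Command Library

The plant does not depend on $\Phi$, so the first command must tell the tracker how to choose $\alpha$. This gives an unconditional bound.

**Theorem IV.2 (Proof in Appendix E).** *For all $\kappa\ge68$ and $\epsilon\le\epsilon_0$ there is a plant with gain $\kappa$, $n_s=2$, $A_1=I$ and*
$$
n\ge\mathrm{tow}\big(\lfloor\kappa/(120\epsilon)\rfloor\big)
$$
*for which every $\epsilon$-complete architecture has at least $2^{n/12}$ commands. This remains true if completeness is required only for finitely supported i.i.d. noise. It also remains true if an additive loss of $1/16$ is allowed and the noise is finitely supported and independent.*

### C. Computation Time

The next result applies to all algorithms, whether layered or not.

**Theorem IV.3 (Proof in Appendix E).** *Let $n_s=2$ and $A_1=I$. Fix either a rational $\kappa\ge68$ or a rational $\epsilon\le\epsilon_0$, and determine the other by $\kappa/\epsilon=120\log^*n$. On plants of gain $\kappa$, it is NP-hard to distinguish $P^\star_\epsilon=1$*

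- *from $P^\star_0\le15/16$, for finitely supported independent noise;*
- *from $P^\star_0<1$, for finitely supported i.i.d. noise.*

*It is also NP-hard to compute the first input of a controller that solves Problem 1.*

Together with Theorem III.3, this determines the least conservatism that polynomial time allows, up to a constant factor.

**Corollary IV.4 (Proof in Appendix E).** *Let $n_s=2$ and let Assumption 1 hold. Computing a certificate takes polynomial time if $\kappa/\epsilon\le\frac15\log^*n$, and is NP-hard if $\kappa/\epsilon=120\log^*n$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes certificates in time $\big(\mathrm{tow}(\lfloor\kappa/(121\epsilon)\rfloor)\cdot\mathrm{size}\big)^{O(1)}$.*

By Proposition III.4, the tower requires noise of wide range. A weaker obstruction remains for the most common noise laws.

**Proposition IV.5 (Proof in Appendix F).** *Let $n_s=6$ and $w_k=\tilde w_k\mathbf e_1$, where the $\tilde w_k$ are i.i.d. and either standard normal or uniform on $[-1,1]$. On plants of gain $\kappa$ with $\kappa/\epsilon=O(\log^2n)$, it is NP-hard to distinguish $P^\star_\epsilon\ge0.99$ from $P^\star_0\le0.96$. Under ETH, no algorithm computes certificates for this noise in time $2^{2^{o(\sqrt{\kappa/\epsilon})}}\cdot\mathrm{size}^{O(1)}$.*

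### D. Computational Remarks

The full library (5) is far too large to implement. Proposition III.1 applies to every subset of it, however. Running (7) on a few chosen trees therefore gives a valid lower bound whenever these trees admit a consistent sequence. Propositions III.1 and III.2 compare whole trajectories, so the same tracker also serves other specifications on $x^s$.

## V. Conclusion

For discrete-time linear plants of finite gain, planning on the noisy coordinates and a finite memory loses nothing against the $\epsilon$-tightened optimum. The memory can be bounded independently of the state and input dimensions. For planar tasks, the worst-case size of the command library is a tower of height $\Theta(\kappa/\epsilon)$. Unless $\mathrm P=\mathrm{NP}$, the smallest tightening attainable in polynomial time is $\Theta(\kappa/\log^*n)$. Some loss of performance, such as the one accepted in [1], is thus unavoidable for an efficient method that covers this whole class.

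The results are asymptotic worst-case statements with large constants, and they make no claim about continuous time. The exact doubly exponential rate for bounded noise is not determined here.

## Appendix A: Proof of Proposition III.1

Truncating $(a_j,q_{j+1}|_{L-1})\in q_j$ gives $(a_j,q_{j+1}|_{\ell-1})\in q_j|_\ell$ for $1\le\ell\le L$. This confirms that $\sigma_{i,k}$ is a node of $q_i$. Every plan in (6) thus satisfies $z^i_{k+1}=Az^i_k+Bv^i_k-Ea_k$, with the same move $a_k$. Averaging yields
$$
A\bar z_k+B\bar v_k-Ea_k=\bar z_{k+1}+\tfrac1L\big(z^{k-L+1}_{k+1}-z^{k+1}_{k+1}\big).
$$
Put $\xi_k=e_k-\bar z_k$. We show by induction that $\xi_k\in\theta\Omega$, starting from $\xi_0=0$. By (3) and (6),
$$
\xi_{k+1}=A\xi_k+\theta B\varphi(\xi_k/\theta)+\delta_k,\qquad\delta_k=\tfrac1L\big(z^{k-L+1}_{k+1}-z^{k+1}_{k+1}\big)-E\eta_k.
$$
The first block of $\delta_k$ lies in $(2/L^2+1/L)\mathcal H\subseteq\frac2L\mathcal H$, and the second lies in $\frac1L(\mathcal G\oplus(-\mathcal G))$. Hence $\delta_k\in\frac1L\mathcal D\subseteq\frac\theta\kappa\mathcal D$, and Assumption 1 gives $\xi_{k+1}\in\theta\Omega$.

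By convexity, $\bar z_k\in\mathcal Z$ and $\bar v_k\in\mathcal V$. Since $1/L\le\theta$, we obtain $u_k\in\mathcal V\oplus\theta\mathcal U=\mathcal U$ and $e_k\in\mathcal Z\oplus\theta\mathcal X\subseteq\frac\epsilon2\mathcal H\times\mathcal G$. ∎

## Appendix B: Proof of Proposition III.2

For $z\in\mathcal Z$, define the tree of all available moves by $\tau_0(z)=\emptyset$ and
$$
\tau_{\ell+1}(z)=\{(a,\tau_\ell(z')):\ a\in\Sigma,\ v\in\mathcal V,\ z'=Az+Bv-Ea\in\mathcal Z\}.
$$
Induction on $\ell$ and (4) give $z\in\mathcal Z(\tau_\ell(z))$ and $\tau_{\ell+1}(z)|_\ell=\tau_\ell(z)$. The level sets of $\tau_\ell$ arise from polytopes by finitely many affine preimages, projections and Boolean operations. They are semialgebraic, so $\tau_\ell$ is Borel.

Let $u^*_k$ be the inputs of the given controller. Starting from $\xi_0=0$, define recursively, together with (2),
$$
\begin{aligned}
z_k&=x^*_k-Ec_k+\xi_k,&v_k&=u^*_k+\theta\varphi(\xi_k/\theta),\\
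a_k&=\lfloor E^\top(Az_k+Bv_k)\rceil,&\xi_{k+1}&=A\xi_k+\theta B\varphi(\xi_k/\theta)+E\eta_k.
\end{aligned}
$$
As $E\eta_k\in\frac\theta\kappa\mathcal D$, we have $\xi_k\in\theta\Omega$. Equation (3) holds for $x_k^*-Ec_k$ with input $u_k^*$. Adding the recursion for $\xi_k$ cancels $\eta_k$ and gives
$$
z_{k+1}=Az_k+Bv_k-Ea_k.
$$
In particular, $z_{k+1}$ does not depend on $w_k$.

The choice of $c_0$ and of the moves gives $z^s_k\in\frac1L\mathcal H$. Admissibility and $1-\epsilon+\theta\le1-\theta$ give $z^d_k\in(1-\theta)\mathcal G$ and $v_k\in\mathcal V$ almost surely. Hence $z_k\in\mathcal Z\subseteq\mathcal X$, and Assumption 1 gives $a_k\in\Sigma$.

Set $q_k=\tau_L(z_k)\in\mathcal Q$. Then $(a_k,q_{k+1}|_{L-1})=(a_k,\tau_{L-1}(z_{k+1}))\in q_k$ and $e_0=z_0\in\mathcal Z(q_0)$. The commands are therefore consistent and depend only on past noise. Finally, $x_k^{*s}-c_k=z^s_k-\xi^s_k\in\frac\epsilon2\mathcal H$. ∎

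## Appendix C: Proofs of Theorem III.3 and Proposition III.4

**Certificate.** Consider any almost surely consistent command sequence that depends only on past noise. It can be continued up to time $N$, so $q_k\in\mathcal Q_k$. Stop the process $\tilde V_k(c_k,q_k)$ when $c_k$ first lies outside $\tilde{\mathcal S}\setminus\tilde{\mathcal T}$. By (7) and the independence of the noise, the stopped process is a supermartingale, and it is a martingale under the DP planner. Its final value is the indicator that $c_k$ reaches $\tilde{\mathcal T}$ by time $N$ without first leaving $\tilde{\mathcal S}$. Thus $\tilde V$ is the largest probability of this event, and the DP planner attains it.

For the sequence of Proposition III.2, the event occurs whenever the benchmark controller completes the tightened task. Hence $\tilde V\ge P^\star_\epsilon$. By Proposition III.1, our controller $\pi$ is $0$-admissible and completes the original task whenever the event occurs. Hence $P_0(\pi)\ge\tilde V$.

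**Size.** Let $s=|\Sigma|\le(\kappa L+2)^{n_s}\le L^{2n_s}$ and $\rho_\ell=|\mathcal R_\ell|$. Then $\rho_0=1$ and $2s\rho_{\ell+1}=2s\,2^{s\rho_\ell}\le2^{2s\rho_\ell}$. It follows that $2s\rho_L\le\mathrm{tow}(L+\log^*(2s))$, and $|\mathcal A|\le(2s\rho_L)^2\le\Lambda$.

**Time.** By induction, a tree in $\mathcal R_\ell$ has at most $\rho_\ell^2$ nodes, because $1+s\rho_\ell^3\le4^{s\rho_\ell}$. The library and the tests $e_0\in\mathcal Z(q)$ thus require at most $2\Lambda$ linear programs of size $(\Lambda\cdot\mathrm{size})^{O(1)}$. For fixed $n_s$, the sets $\tilde{\mathcal S}$ and $\tilde{\mathcal T}$ can be listed in time $(L\cdot\mathrm{size})^{O(1)}$, by cutting space along the faces of the boxes. Recursion (7) then takes $N$ sweeps, with numbers of polynomial bit length. ∎

**Bounded noise.** Given $c_k$ and $a_k$, the position $c_{k+1}$ has at most $J$ possible values. Follow the DP planner for all $k<N$, with fixed choices that depend only on $(k,c,q)$. This leaves its success probability unchanged. Suppose it selects $(a,q')$ at $(k,c,q)$, and $(a',q'')$ at a possible successor $(k+1,c',q')$. Define the tree of the moves it actually uses by $U_0=\emptyset$, $U_\ell(N-1,\cdot,\cdot)=\emptyset$ and otherwise
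$$
U_{\ell+1}(k,c,q)=\{(a',U_\ell(k+1,c',q')):\ c'\text{ possible}\}.
$$
Then $U_{\ell+1}|_\ell=U_\ell$. Since $(a',q''|_\ell)\in q'|_{\ell+1}$ for $\ell<L$, induction with (4) gives $\mathcal Z(q'|_\ell)\subseteq\mathcal Z(U_\ell(k,c,q))$ for $\ell\le L$.

Consequently, the trees $\hat q_0=\{(a_0,U_{L-1}(0,c_0,q_0))\}$ and $\hat q_{k+1}=U_L(k,c_k,q_k)$ form a consistent sequence with the same moves. Each of their nodes has at most $J$ children, so restricting $\mathcal Q$ to such trees preserves $\tilde V$. Their number $\rho'_\ell$ satisfies $\rho'_{\ell+1}\le(2s\rho'_\ell)^J$, whence $\rho'_L\le(2s)^{2J^L}$. The library has at most $s(\rho'_L)^2\le(2s)^{5J^L}$ commands. Each tree has at most $2J^L$ nodes, and the time bound follows as above. ∎

## Appendix D: Proof of Lemma IV.1

**Gain.** The first part of Assumption 1 holds since $\|x^s+y\|_\infty\le2$. For the second part, note that $\mathcal D\subseteq[-2,2]^n$. Let $\varphi$ set $b=-x^s$ and all other inputs to zero. Let $\Omega$ be the box in which the entries of $x^s$ and $g^\ell$ have modulus at most $2/\kappa$, and those of $d^\ell$ and $\beta$ at most $4/\kappa$. Then $\varphi(\Omega)\subseteq\mathcal U$, and (9) shows that $\Omega$ is invariant under disturbances in $\kappa^{-1}\mathcal D$. Moreover, $\Omega\subseteq\mathcal X$ because $4(\lambda+1)/\kappa=1$.

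**Tasks.** We use $N=h+2$ types of letters. Let $W_0$ be the list of clauses, let $W_k=\mathbb F_{h-k}^3$ for $1\le k\le h$, and let $W_{h+1}$ be a singleton. A *history* of length $k$ is an element $\omega\in W_0\times\dots\times W_{k-1}$.

A history determines three *tracks* $r=1,2,3$. The element $i^r_h$ is the $r$-th literal of the clause $\omega_0$. For $\ell<h$, the element $i^r_\ell$ is the point of the graph $K_{i^r_{\ell+1}}$ whose abscissa is the $r$-th entry of $\omega_{h-\ell}$. Thus $i_\ell^r$ is determined by the history of length $h+1-\ell$.

Let $R=N\max_k|W_k|+1$, and encode the $j$-th letter of type $k$ by the vector $10N\,R^{2k}(1+jR)\,\mathbf e_1$. Write $\chi(\cdot)$ for the sum of the codes in a word of at most $N$ letters. The base-$R$ digits of $\mathbf e_1^\top\chi/(10N)$ give the number of letters of each type and the sum of their indices. Hence different histories have different sums. A history of length $k$ followed by a letter of type other than $k$ is called *out of order*. Its type counts, and therefore its sum, differ from those of every history. Distinct sums are at least $10N$ apart.

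Consider the boxes
$$
\chi(\omega)+(1-\epsilon)k\,\mathbf e_1+\epsilon\mathcal H,\qquad\omega\text{ a history of length }k<N, \tag{11}
$$
$$
\chi(\omega)+(1-\epsilon)\big((h+1)\mathbf e_1+\gamma_{i^r_0}\big)+\epsilon\mathcal H,\qquad\omega\text{ a history of length }N,\ r\le3, \tag{12}
$$
$$
\chi(\omega)+(N+1)\mathcal H,\qquad\omega\text{ out of order}. \tag{13}
$$
Let $\mathcal T$ be the union of (12) and (13), and let $\mathcal S$ be the union of all three families. In task (a), $w_k$ is the code of a uniform letter of type $k$. In task (b), it is the code of a uniform letter of a uniformly chosen type.

**Property 1.** By the minimality of $h$, we have $|I_{h-1}|\le\max(2\nu,|I_0|)$. The number of full histories is $|W_0|\prod_{\ell<h}|\mathbb F_\ell|^3\le|W_0|\,|I_{h-1}|^3$. The fields $\mathbb F_0,\dots,\mathbb F_{h-1}$ can be tabulated by exhaustive search, and each code has $O(N\log R)$ bits. All data can therefore be listed in polynomial time, and the boxes have side length $O(N)$.

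**Property 2.** Fix a satisfying assignment. Apply $1-\epsilon$ times the following inputs, with all unspecified inputs zero.

- At time $0$, let $\alpha$ be the indicator of the true literals.
- At times $0,\dots,h$, let $b=\mathbf e_1$.
- After observing the clause, pick a track $r$ whose literal is true. At time $h+1-\ell$, let $f^\ell=\mathbf e_{i^r_\ell}$.
- After a letter of the wrong type, set all inputs to zero.

Before scaling, $0\le f^\ell\le g^\ell\le\mathbf 1$ at all times. So $-\mathbf 1\le d^\ell\le0$ and (10) holds, and the scaled controller is $\epsilon$-admissible. While the letters are in order, the position visits the centers of the boxes (11), and finally the center of a box (12). After the first letter of the wrong type, it lies within distance $N$ of the center of a box (13). Hence $P^\star_\epsilon=1$.

**Property 3.** Consider task (a) and a $0$-admissible controller. Write $f^\ell$ and $g^\ell$ for the values of these variables at time $h+1-\ell$. Then $g^h=\alpha$ and, for $\ell<h$,
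$$
g^\ell_{i^r_\ell}=f^{\ell+1}_{i^r_{\ell+1}}+\Gamma^r_\ell,\qquad\Gamma^r_\ell=\sum_{i\ne i^r_{\ell+1}:\ i^r_\ell\in K_i}f^{\ell+1}_i. \tag{14}
$$
The input $f^{\ell+1}$ is chosen before $i^r_\ell$ is drawn uniformly from $K_{i^r_{\ell+1}}$, and its entries sum to at most one. By (8), $\mathbb E[\Gamma^r_\ell]\le2^{-t_\ell}$. For $\Gamma=\sum_{r,\ell}\Gamma_\ell^r$, Markov's inequality gives
$$
\mathbb P(\Gamma>1/8)\le24/1000<1/40. \tag{15}
$$

Since $\|y_k\|_\infty\le1$, the position stays within distance $N$ of the sum $\chi(\omega)$ of the realized history. It can therefore only lie in a box that belongs to this history. Success thus requires it to lie in the corresponding box (11) at times $0,\dots,h+1$, and in a box (12) at time $N$, say for track $r$. With $j=i_0^r$, this implies
$$
\|y_k-(1-\epsilon)\mathbf e_1\|_\infty\le2\epsilon\quad(k\le h),\qquad\|y_{h+1}-(1-\epsilon)\gamma_j\|_\infty\le2\epsilon.
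$$
Constraint (10) at time $h+2-\ell$ now gives $f^\ell\le g^\ell+(3\epsilon/\lambda)\mathbf 1$ for $\ell\ge1$. For $\ell=0$ it gives $f^0\le g^0+(2/\lambda)\mathbf 1$, because $\beta\ge-1$. We combine these bounds with (14) and use $\lambda\ge\max(16,\kappa/5)$ and $h\le\kappa/(120\epsilon)$ to obtain
$$
f^0_j\le\alpha_{i^r_h}+\Gamma+\frac{3h\epsilon+2}{\lambda}\le\alpha_{i^r_h}+\Gamma+\frac14 .
$$
On the other hand, the definitions of $\mathcal U$ and $\mu$ give
$$
1-4\epsilon\le\gamma_j^\top y_{h+1}\le f^0_j+(1-\mu)(1-f^0_j),
$$
so $f^0_j\ge1-4\epsilon/\mu\ge9/10$. Success therefore implies $\alpha_{i^r_h}>1/2$ or $\Gamma>1/8$. By (15), it has probability at most $\mathrm{sat}(\alpha)+1/40$.

In task (b), all letters are in order with probability $N^{-N}$. Conditionally on this event, the noise has the law of task (a) and the controller remains $0$-admissible. This gives the second bound. ∎

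## Appendix E: Proofs of Theorems IV.2 and IV.3 and Corollary IV.4

**Theorem IV.2.** Take $h=\lfloor\kappa/(120\epsilon)\rfloor$ and keep all of $I_h$, so that $2\nu=|I_h|$. The dimension $n=3+2\sum_{\ell\le h}|I_\ell|$ satisfies $\mathrm{tow}(h)\le n\le6\nu$. For each of the $2^\nu$ assignments, consider the formula with one clause $(i,i,i)$ for each true literal $i$. By Lemma IV.1, $P^\star_\epsilon=1$.

Under either completeness requirement, the same lemma shows that the first input satisfies $\mathrm{sat}(\alpha)\ge\frac{39}{40}-\frac1{16}>\frac9{10}$. Since $x_0=0$, this input is determined by the first command. Extend the literals with $\alpha_i>1/2$ to an assignment. The command can only serve assignments within Hamming distance $\nu/10$ of this one. There are at most $2^{\nu/2}$ of them, because the binary entropy of $1/10$ is below $1/2$. Hence $|\mathcal A|\ge2^{\nu/2}\ge2^{n/12}$. ∎

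**Theorem IV.3.** Given $\Phi$, form the plant (9). Its dimension $n\ge2\nu$ does not depend on $\kappa$ or $\epsilon$. Adding a constant number of unused variables ensures that the parameter determined by $\kappa/\epsilon=120\log^*n$ lies in the range of Lemma IV.1. Moreover, $h\le\log^*n=\kappa/(120\epsilon)$.

If $\Phi$ is satisfiable, then $P^\star_\epsilon=1$. If $\mathrm{val}(\Phi)\le9/10$, then $P^\star_0\le37/40<15/16$ in task (a), and $P^\star_0<1$ in task (b). The first claim follows from [11].

Problem 1 is well posed on these instances, since $u=0$ is $\epsilon$-admissible. The first input of a solution has $\mathrm{sat}(\alpha)\ge39/40$ in the satisfiable case and $\mathrm{sat}(\alpha)\le9/10$ in the other case, so it also separates the two. ∎

**Corollary IV.4.** Note that $\mathrm{tow}(\log^*n-1)<n$. If $\kappa/\epsilon\le\frac15\log^*n$, the height of $\Lambda$ is at most $(\frac45+o(1))\log^*n$, so $\Lambda=O(n)$ and Theorem III.3 applies. A certificate lies in $[P^\star_\epsilon,P^\star_0]$ and hence decides the instances of Theorem IV.3. On these instances, $\lfloor\kappa/(121\epsilon)\rfloor\le\log^*n-1$, so the excluded running time would be polynomial. ∎

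## Appendix F: Proof of Proposition IV.5

Start from a formula as in [11], and use each clause once or twice to obtain $2^h$ clauses with $h\ge1$. The two cases become $\mathrm{val}=1$ and $\mathrm{val}\le0.95$. Add unused variables until $\nu\ge2^h$. Index the clauses by $\omega\in\{\pm1\}^h$, and let $i(\omega,r)$ be the $r$-th literal of clause $\omega$. Set $N=h+1$, $\kappa=20N$ and $\epsilon=1/(100N)$.

**Plant.** The inputs are $\alpha$ as in Section IV-A, $b\in[-1,1]$, $g\in[0,1]$ and $f\in[0,1]^3$. The task state follows
$$
x^s_{k+1}=(\tilde w_k,\ x^s_{k,1},\ b_k,\ f_k),\qquad x^s_0=\mathbf e_3.
$$
The state $x^d_{k+1}$ is a shift register that stores $u_{k-h},\dots,u_k$, with $x_0^d=0$. The set $\mathcal G$ bounds all its entries by one in modulus and imposes, for all $\omega$ and $r$,
$$
f_{k,r}-g_{k-h}\le\frac12,\qquad f_{k,r}-\alpha_{k-h,\,i(\omega,r)}+\frac12\sum_{j=1}^h\omega_jb_{k-h+j}\le\frac h2. \tag{16}
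$$
We have $\|A\|_\infty\le1$ and $A^N=0$. The entries of $\Omega=\kappa^{-1}\bigoplus_{j<N}A^j\mathcal D$ thus have modulus at most $1/10$, so Assumption 1 holds with $\varphi=0$.

**Task.** Let $\mathcal S$ consist of the points $s\in(10N+1)\mathcal H$ that satisfy
$$
(s_2\ge-\epsilon,\ s_3\ge1-2\epsilon)\quad\text{or}\quad(s_2\le\epsilon,\ s_3\le-1+2\epsilon).
$$
Let $\mathcal T=\{s\in\mathcal S:\max(s_4,s_5,s_6)\ge1-2\epsilon\}$. With $\mathrm{sign}(0)=1$, the signs $\omega_j=\mathrm{sign}(\tilde w_{j-1})$ select a uniformly random clause.

**Satisfiable case.** Apply $1-\epsilon$ times the following inputs, with all others zero. Let $\alpha_0$ indicate the true literals, let $g_0=1$ and $b_k=\mathrm{sign}(x^s_{k,1})$, and let $f_h=\mathbf e_r$ for a true literal $i(\omega,r)$. Before scaling, (16) holds for $k<h$ because $f_k=0$. At $k=h$, its second inequality is tight or slack for the selected clause, and for every other clause the last term on the left is at most $h/2-1$. The controller is thus $\epsilon$-admissible. It completes the tightened task unless some $|\tilde w_k|$ exceeds $10N$. By Chebyshev's inequality, $P^\star_\epsilon\ge0.99$.

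**Other case.** For any $0$-admissible controller, the first inequality in (16) gives $f_{k,r}\le1/2$ for $k<h$. Hence $\mathcal T$ can only be reached at time $N$. Except with probability $h\epsilon\le0.01$, all of $|\tilde w_0|,\dots,|\tilde w_{h-1}|$ exceed $\epsilon$. In that case, success requires $\omega_jb_j\ge1-2\epsilon$ for $1\le j\le h$, and $f_{h,r}\ge1-2\epsilon$ for some $r$. Then (16) gives $\alpha_{0,i(\omega,r)}\ge1-(h+2)\epsilon>1/2$. Therefore $P^\star_0\le0.95+0.01$.

Finally, $\kappa/\epsilon=2000N^2=O(\log^2n)$. Composed with the polynomial reduction of [11], the construction maps a 3-CNF formula in $\nu_0$ variables to an instance with $N=O(\log\nu_0)$. The excluded algorithm would decide its satisfiability in time $2^{\nu_0^{o(1)}}$, contradicting ETH. ∎
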